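\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exm}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}

\begin{document}
\title[The optimal rate of decentralized subgradient descent]{The optimal rate of decentralized subgradient descent over time-varying directed graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Choi, Kim and Yun showed that several distributed optimization algorithms are instances of one recursion, decentralized subgradient descent with row-stochastic weights and agent-dependent step-sizes. We determine how fast the best instance is on Lipschitz convex costs. Consider time-varying digraphs that are jointly strongly connected over $B$ rounds, have temporal diameter $D$, and have every arc on a cycle. Up to absolute constants, the worst-case error after $T$ rounds of the best randomized choice of weights and step-sizes is $\sqrt{B/T}+D/T$. For $B=1$ this is the optimal rate among all first-order methods, although each agent stores a single vector. For large $B$ the recursion is provably slower than methods with memory. With comparable step-sizes and self-weights bounded below, as in the classical algorithms, no choice of weights and step-sizes improves on $\sqrt{D/T}$.
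\end{abstract}

\maketitle

\section{Introduction}
Suppose that $N\geq3$ agents, linked by a directed network that changes with time, wish to solve
\begin{equation}\label{opt}
\min_{x\in\R^d} f(x),\qquad f(x):=\frac1N\sum_{i=1}^N f_i(x),
\end{equation}
where the convex Lipschitz cost $f_i$ is available to agent $i$ alone. The basic algorithm for this task is the decentralized subgradient descent of Nedi\'c and Ozdaglar \cite{NO},
\begin{equation}\label{frame}
x_i(t+1)=\sum_{j=1}^N p_{ij}(t)x_j(t)-\delta_i(t)\,g_i(x_i(t)),\qquad g_i(x)\in\partial f_i(x).
\end{equation}
Choi, Kim and Yun \cite{CKY} allowed arbitrary row-stochastic matrices $P(t)=(p_{ij}(t))$ and agent-dependent step-sizes $\delta_i(t)\ge0$. They observed that \eqref{frame} then contains the method of \cite{JKJJ}, subgradient-push \cite{NO2} and the row-stochastic method of \cite{MA}. They also proved a convergence theorem that does not need positive self-weights $p_{ii}(t)$. That theorem is qualitative, and it suggests a question: how fast is the best algorithm of the form \eqref{frame}?

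In the known $T^{-1/2}$ bounds for algorithms of this kind, a factor depending on the network multiplies the rate \cite{DAW,LL,NOR}. Olshevsky \cite{Ol} showed that the factor eventually disappears for the step-sizes $t^{-\beta}$, $1/2<\beta<1$, at the slower rate $T^{\beta-1}$, and that it can persist for $\beta=1/2$. Primal-dual methods do better \cite{KBGF,LLZ,SBBLM}. In the optimal rate of Scaman, Bach, Bubeck, Lee and Massouli\'e \cite{SBBLM}, the network affects only a term of order $1/T$. These methods keep dual variables and proximal centers at every agent, whereas an agent in \eqref{frame} remembers nothing except the point at which it takes its next subgradient.

We answer the question up to absolute constants. The networks we consider are jointly strongly connected over any $B$ rounds, carry information between any two agents within $D$ rounds, and have every arc on a directed cycle. They include all sequences of strongly connected digraphs and all uniformly jointly connected sequences of undirected graphs. Table \ref{tab} gives the worst-case error of the best method in three classes. Its first two rows are our results.

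\begin{table}[ht]
\centering
\caption{Optimal worst-case error after $T\ge D$ rounds}\label{tab}
\begin{tabular}{lll}
\toprule
Class of methods & Error & Reference\\
\midrule
\eqref{frame}, comparable steps, self-weights bounded below & $\sqrt{D/T}$ & Theorem \ref{Tclass}\\
\eqref{frame}, all weights and step-sizes & $\sqrt{B/T}+D/T$ & Theorems \ref{Tmain}, \ref{Tlow}\\
all first-order black-box methods & $1/\sqrt T+D/T$ & \cite{SBBLM}, Remark \ref{Rmem}\\
\bottomrule
\end{tabular}
\end{table}

Thus the freedom allowed in \cite{CKY} changes the complexity of the recursion. On a directed ring it lowers the number of rounds needed for accuracy $\varepsilon$ from $N/\varepsilon^2$ to the optimal $1/\varepsilon^2+N/\varepsilon$.

Using the network to imitate the centralized subgradient method gives only $\sqrt{D/T}$. To do better, the agents must compute between global exchanges, and they have no spare memory for it. We let a random set of agents hold a proximal center for their neighbors. Each remaining agent takes a random number of short steps toward its proximal point, followed by one long step along its last subgradient. A single such subgradient is a poor estimate of the gradient of the Moreau envelope. The network average, however, has mean square error $O(B/D)$, because a network of large diameter has many agents. This is accurate enough to drive an accelerated method.

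Several ingredients come from earlier work. Acceleration with inexact gradients is studied in \cite{DGN}, and it is applied to Moreau envelopes in \cite{TJNO}. Our analysis of the outer loop follows \cite{AO}. The short steps are those of \cite{Bach,LSB}, also used in \cite{SBBLM}, and random stopping is used to estimate Moreau gradients in \cite{ACJJS}. Our lower bounds borrow from \cite{HLPR} the device of subgradients that open a new coordinate at each step. The general aim, to accelerate a fixed recursion through its schedule alone, is that of \cite{AP}.

Our schedules are designed with knowledge of the network. They are randomized, and they look $O(D)$ rounds ahead in the graph sequence. The general step-size rule of \cite{CKY} also depends on future matrices, through the absolute probability vectors. For unpredictable networks, where additional memory is used, see \cite{LSY}.

{\bf Notation.}
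\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm, $e_j$ is the $j$-th unit vector, and $a_\pm=\max\{\pm a,0\}$. For vectors, $a_\pm$ and inequalities are understood coordinatewise.
\item Round $t$ is the passage from time $t$ to time $t+1$. We say that agent $i$ \emph{holds} $x_i(t)$.
\item $C$ and $c$ denote positive absolute constants, and $f^*=\min f$.
\end{itemize}

Section 2 shows how row-stochastic matrices can move vectors through the network. Section 3 derives an accelerated scheme from \eqref{frame}. The main theorems are stated in Section 4 and applied in Section 5. Section 6 proves the upper bound, and Section 7 proves the lower bounds.

\section{Properties of row-stochastic matrices on time-varying graphs}
Let $G(t)$, $t\geq0$, be digraphs on $V=\{1,\dots,N\}$. An arc $j\to i$ of $G(t)$, where $j\ne i$, means that agent $i$ can read $x_j(t)$ in round $t$. A \emph{journey} is a sequence of agents, indexed by consecutive times, that in each round $t$ either stays put or follows an arc of $G(t)$.

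\begin{defn}
Let $1\le B\le D$ be integers. The sequence $\{G(t)\}$ is a \emph{$(B,D)$-network} if the following hold.
\begin{itemize}
\item $(\mathcal G1)$: The union of any $B$ consecutive graphs is strongly connected.
\item $(\mathcal G2)$: For all $i,j,t$, there is a journey from $i$ at time $t$ to $j$ at time $t+D$.
\item $(\mathcal G3)$: Every arc of $G(t)$ lies on a directed cycle of $G(t)$.
\end{itemize}
A \emph{schedule} consists of numbers $\delta_i(t)\ge0$ and row-stochastic matrices $P(t)$ such that $p_{ij}(t)=0$ unless $j=i$ or $j\to i$ in $G(t)$. A \emph{random schedule} is drawn independently of the costs.
\end{defn}

Under $(\mathcal G1)$, the set of agents reached from $i$ grows in every block of $B$ rounds until it equals $V$. Hence $(\mathcal G2)$ always holds with $D=(N-1)B$.

In this section we fix a $(B,D)$-network and set all step-sizes to zero. Rows of $P(t)$ that we do not specify are rows of the identity. Each construction can start at any time, which we call $0$.

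\begin{lem}\label{Lperm}
The vector held by one agent can be brought to any prescribed agent in $D$ rounds by permutation matrices.
\end{lem}
\begin{proof}
Follow a journey given by $(\mathcal G2)$. Whenever it uses an arc, rotate the vectors along a simple directed cycle through that arc, which exists by $(\mathcal G3)$.
\end{proof}

\begin{lem}\label{Ltwo}
The vectors held by two distinct agents can be brought to any two prescribed distinct agents, in the prescribed order, in $5D$ rounds.
\end{lem}
\begin{proof}
A \emph{move} in round $t$ takes an ordered pair $(p,q)$ of distinct agents to another such pair $(p',q')$, where each entry stays put or follows an arc of $G(t)$. It is carried out by letting $p'$ copy $p$ and $q'$ copy $q$.

We first show that moves take any two-element set $S$ to any two-element set $S'$ in $2D$ rounds. Regard journeys as paths in the acyclic digraph on $V\times\{0,\dots,2D\}$. Given a node $(u,s)$, choose $p\in S\setminus\{u\}$ and $q\in S'\setminus\{u\}$. If $s\le D$, wait at $p$ until time $D$ and then travel to $q$. If $s>D$, travel to $q$ by time $D$ and wait there. In both cases $(u,s)$ is avoided. By Menger's theorem there are two node-disjoint paths from $S\times\{0\}$ to $S'\times\{2D\}$, as required.

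It remains to control the order. Let $\mathcal R_t$ be the set of ordered pairs reachable at time $t$ from the initial pair. These sets increase with $t$, and for $t\ge2D$ they contain at least one ordering of every two-element set. Choose $t\in[2D,3D)$ such that $G(t)$ has an arc, and hence a cycle. Suppose that $\mathcal R_{t+1}$ contains only one ordering of each set. Then $\mathcal R_{t+1}=\mathcal R_t$, so $\mathcal R_t$ is closed under the moves of $G(t)$. But repeated moves along a cycle reverse any ordered pair of its vertices, which is a contradiction. Thus some set is reachable in both orders at time $3D$, and we apply the first part to this set.
\end{proof}

\begin{lem}\label{Lspread}
Suppose that two distinct agents hold $y$ and $b$, and let $v\in V$. In $7D$ rounds one can arrange that $v$ holds $b$ and all other agents hold $y$.
\end{lem}
\begin{proof}
Fix $o\in V$. Let $t_i\le 6D$ be the earliest arrival time at $i$ of a journey starting from $o$ at time $5D$, and let $u\ne o$ maximize $t_i$. Every $i\neq o$ has, in round $t_i-1$, an in-neighbor $j$ with $t_j<t_i$. In particular $j\neq u$. Use Lemma \ref{Ltwo} to bring $y$ to $o$ and $b$ to $u$. Then let each $i\notin\{o,u\}$ copy its in-neighbor $j$ in round $t_i-1$. Finally bring $b$ to $v$ by Lemma \ref{Lperm}.
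\end{proof}

\begin{lem}\label{Lgather}
Let $p\in V$, and let $\bar x$ be a prescribed convex combination of the vectors $x_i(0)$, $i\ne p$. In $2D$ rounds one can arrange that two distinct agents hold $x_p(0)$ and $\bar x$.
\end{lem}
\begin{proof}
Fix $o\in V$. Let $t_i\in[D,2D]$ be the latest time at which a journey can start from $i$ and be at $o$ at time $2D$. Every $i\ne o$ has an arc $i\to i'$ in $G(t_i)$ with $t_{i'}>t_i$. Let $u\ne o$ minimize $t_i$, so that $u$ is none of the agents $i'$.

Bring $x_p(0)$ to $u$ by Lemma \ref{Lperm}. The other vectors are only permuted, and we attach to each its coefficient in $\bar x$ as a mass. In round $t_i$, each $i\notin\{o,u\}$ hands its mass to $i'$. An agent that receives positive mass takes the mass-weighted mean of its own vector and those of the senders. The mass-weighted sum of all vectors is preserved, and at time $2D$ all the mass is at $o$.
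\end{proof}

\section{Derivation of an accelerated scheme from \eqref{frame}}
Fix $\gamma>0$ and a $(B,D)$-network with $D\le(N-1)B$. Put $K=\lceil D/B\rceil$, so that $K\le N$ and $KB\le2D$. For $y\in\R^d$ and $i\in V$, define
\begin{equation}\label{inner}
w_{i,1}=y,\qquad s_{i,m}=g_i(w_{i,m}),\qquad
w_{i,m+1}=\frac{m-1}{m+1}\,w_{i,m}+\frac{2}{m+1}\,y-\frac{2\gamma}{m+1}\,s_{i,m}.
\end{equation}
This is a step of \eqref{frame} for agent $i$, provided that an in-neighbor of $i$ holds $y$.

Consider $K$ consecutive blocks of $B$ rounds. By $(\mathcal G1)$ we can choose, for each agent $i$ and block $l$, one round of that block and an in-neighbor $\alpha_l(i)$ of $i$ in that round. Set
\[
\nu_{ij}=\frac{\#\{l:\alpha_l(i)=j\}}{K},\qquad \mu_j=\sum_i\nu_{ij},\qquad q_j=\frac1{\mu_j+2}.
\]
Then
\begin{equation}\label{sums}
\nu_{ii}=0,\quad\sum_j\nu_{ij}=1,\quad \mu_j\le N-1,\quad\sum_j\mu_j=N,\quad q_j\le\frac12,\quad\sum_j\frac1{q_j}=3N.
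\end{equation}

Draw independently a uniform agent $v$ and bits $\xi_j$ with $\PP(\xi_j=1)=q_j$. Call an agent $j\neq v$ a \emph{worker} if $\xi_j=1$ and a \emph{keeper} if $\xi_j=0$. Thus an agent on which many others rely is usually a keeper. Let $K_i$ be the number of blocks $l$ for which $\alpha_l(i)$ is a keeper. Given $(v,\xi)$, the workers independently draw integers $J_i$ with
\[
\PP(J_i=m\mid v,\xi)=\frac{2m}{K(K_i+1)}\quad(1\le m\le K_i),\qquad \PP(J_i=0\mid v,\xi)=1-\frac{K_i}{K}.
\]
All other agents have $J_i=0$. Since $N\ge3$,
\begin{equation}\label{ri}
r_i:=\PP(J_i>0)=q_i\Big(1-\frac2N\Big)\sum_j\nu_{ij}(1-q_j)\geq\frac{q_i}6 .
\end{equation}
We define the random vector
\begin{equation}\label{est}
\hat g(y)=\frac1N\sum_{i:\,J_i>0}\frac{s_{i,J_i}}{r_i}.
\end{equation}

\begin{prop}\label{Pops}
Suppose that two distinct agents hold $y$ and $b$, and let $\eta\geq0$, $0<\beta\le1$. Each of the updates
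\begin{align}
(y,b)&\longmapsto\big(y-\eta\,\hat g(y),\ b\big),\label{op1}\\
(y,b)&\longmapsto\big(y,\ (1-\beta)b+\beta y-\eta\,\hat g(y)\big)\label{op2}
\end{align}
can be carried out by a random schedule of exactly $11D$ rounds, after which two distinct agents hold the new vectors. Here $\hat g$ is built from the $K$ blocks that follow the first $7D$ rounds.
\end{prop}
\begin{proof}
Draw $v,\xi,J$. By Lemma \ref{Lspread}, put $b$ at $v$ and $y$ everywhere else. During the next $2D$ rounds, the agents with $J_i=0$ do nothing. In particular the keepers continue to hold $y$.

An agent with $J_i>0$ has $K_i\geq J_i$ chosen rounds in which it can read a keeper. In the first $J_i-1$ of them it performs \eqref{inner}, and so arrives at $w_{i,J_i}$. In the next one it gives weight $1$ to the keeper and uses the step-size $H/r_i$, where $H\ge0$ is chosen below. It then holds $y-Hs_{i,J_i}/r_i$.

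The mean of the vectors held outside $v$ is now $y-\frac{HN}{N-1}\hat g(y)$. Taking $H=\eta(N-1)/N$ and applying Lemma \ref{Lgather} with $p=v$ gives \eqref{op1}.

For \eqref{op2}, choose $p\ne v$ with $J_p=0$. Such an agent exists, since there is a keeper whenever some $J_i$ is positive. It holds $y$, and the mean of the vectors held outside $\{v,p\}$ is $y-\frac{HN}{N-2}\hat g(y)$. Take $H=\eta(N-2)/(\beta N)$, and apply Lemma \ref{Lgather} with weight $\beta$ on this mean and weight $1-\beta$ on $b$.
\end{proof}

Let all agents start at $x^0$, and put $b^0=x^0$ and $h=\gamma/2$. Our scheme is, for $k=1,2,\dots$,
\begin{equation}\label{scheme}
\begin{cases}
\displaystyle y^k=\frac{k}{k+1}\,x^{k-1}+\frac1{k+1}\,b^{k-1},\\[2mm]
\displaystyle b^k=\frac{k-1}{k}\,b^{k-1}+\frac1k\,y^k-(k-1)h\,\hat g_k(y^k),\\[2mm]
\displaystyle x^k=y^k-h\,\hat g_k'(y^k).
\end{cases}
\end{equation}
Here $\hat g_k$ and $\hat g'_k$ are of the form \eqref{est}, each with its own blocks and with independent draws. The first line is \eqref{op2} with $\eta=0$, applied to the pair $(b^{k-1},x^{k-1})$. The second line is \eqref{op2}, and the third is \eqref{op1}. Therefore one iteration of \eqref{scheme} consists of $33D$ rounds of \eqref{frame}.

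\section{Rates of convergence to an optimum}
Let $L,R>0$. A \emph{problem of class $\mathcal F(L,R)$} consists of
\begin{enumerate}
\item convex $L$-Lipschitz functions $f_1,\dots,f_N$ on $\R^d$, for some $d$, with fixed selections $g_i(x)\in\partial f_i(x)$;
\item a common initial point $x_i(0)=x^0$ within distance $R$ of a minimizer $x^*$ of $f$.
\end{enumerate}
Our main theorem is the following.

\begin{thm}\label{Tmain}
For every $(B,D)$-network and all $L,R>0$ and $T\ge1$, there is a random schedule such that, for every problem of class $\mathcal F(L,R)$, the iterates of \eqref{frame} satisfy $x_1(T)=\dots=x_N(T)$ and
\[
\E f(x_i(T))-f^*\le C\,LR\left(\sqrt{\frac BT}+\frac DT\right).
\]
\end{thm}

The bound cannot be improved, even by weights and step-sizes that depend on the costs or on the iterates.

\begin{thm}\label{Tlow}
For all $B\le D\le T$, there are a $(B,D)$-network and a problem of class $\mathcal F(L,R)$ such that every schedule gives
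\[
f(x_i(T))-f^*\ge c\,LR\left(\sqrt{\frac BT}+\frac DT\right),\qquad 1\le i\le N.
\]
\end{thm}

The third theorem explains why the familiar instances of \eqref{frame} cannot be tuned to reach this rate.

\begin{defn}
Let $\Gamma\geq1$. A schedule is \emph{$\Gamma$-classical} if
\begin{equation}\label{classical}
\delta_i(t)\le\Gamma\,p_{ii}(t)\,\delta(t)\quad\text{for all }i,t,\qquad\text{where }\delta(t):=\min_j\delta_j(t).
\end{equation}
A graph sequence is \emph{$(\phi,\ell)$-separated} if there are disjoint sets $A,A'$ of $\phi N$ agents each such that every journey from one set to the other takes at least $\ell$ rounds. Here $\ell\ge1$ is an integer.
\end{defn}

\begin{thm}\label{Tclass}
Consider any $(\phi,\ell)$-separated graph sequence, let $T\geq 1$, and put
\[
\varepsilon_T=\frac{\phi\,LR}{384\,\Gamma\sqrt{\lceil T/\ell\rceil}}.
\]
\begin{enumerate}
\item For every $\Gamma$-classical schedule, deterministic or random, there is a problem of class $\mathcal F(L,R)$ with $\E\min_if(x_i(T))-f^*\geq\varepsilon_T$.
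\item There is a single problem of class $\mathcal F(L,R)$ with the following property. For every $\Gamma$-classical schedule with $\delta(t)\le 3R/L$ for all $t$, every convex combination $\hat x$ of the iterates $x_i(t)$, $i\in V$, $0\le t\le T$, satisfies $f(\hat x)-f^*\ge\varepsilon_T$.
\end{enumerate}
\end{thm}

\begin{rem}\label{Rpath}
For $D\geq2$, the fixed undirected path on $D+1$ agents is a $(B,D)$-network. Its two outer thirds show that it is $(\phi,\ell)$-separated with $\phi\ge1/5$ and $\ell\ge D/3$. So for fixed $\Gamma$, Theorem \ref{Tclass} gives a lower bound of order $LR\sqrt{D/T}$.

This order is attained with $\Gamma=1$. Take a common step with $P(t)=I$, gather the mean at one agent as in Lemma \ref{Lgather}, and copy it to all. This runs the centralized subgradient method at $O(D)$ rounds per step, and one stops at a uniformly random iterate.
\end{rem}

\begin{rem}
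We leave three points open. We do not know whether Theorem \ref{Tmain} holds without $(\mathcal G3)$, or with deterministic schedules. Moreover, Theorem \ref{Tlow} is a worst case over $N$ as well. For a prescribed $N$, our lower bound for the first term is $\sqrt{B/(NT)}$; see Proposition \ref{Pinter}.
\end{rem}

\section{Application of the main theorems to several networks and algorithms}
\subsection{Network independence at the optimal rate}
\begin{cor}
Suppose that every $G(t)$ is strongly connected and $T\ge N^2$. Then there is a random schedule with $\E f(x_i(T))-f^*\le CLR/\sqrt T$ for all agents and all problems of class $\mathcal F(L,R)$.
\end{cor}
\begin{proof}
The sequence is a $(1,N-1)$-network, so Theorem \ref{Tmain} applies with $D/T\le1/\sqrt T$.
\end{proof}
Thus the network independence studied in \cite{Ol} is compatible with the rate $T^{-1/2}$ within \eqref{frame}, on arbitrarily switching strongly connected digraphs.

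\subsection{The classical algorithms}
We use the representations in \cite[Section 2]{CKY}.
\begin{itemize}
\item The method of \cite{NO}, with a common step-size and $p_{ii}(t)\ge p>0$, is $(1/p)$-classical.
\item The method of \cite{JKJJ}, with a common step-size, alternates rounds with $P(t)=I$ and rounds without steps. It is $1$-classical, whatever the weights and the numbers of local steps and consensus steps.
\item Subgradient-push \cite{NO2} has the same alternating form, with step-sizes inversely proportional to the push-sum weights $y_i(t)$. It is $\Gamma$-classical with $\Gamma=\max_{t,i,j}y_i(t)/y_j(t)$.
\end{itemize}
Theorem \ref{Tclass} applies to these algorithms under every sequence of nonnegative step-sizes. Since the problem in part (2) is fixed in advance, that part also covers bounded step-sizes chosen adaptively.

\begin{exm}
A directed ring with $N\ge4$ agents is a $(1,N-1)$-network, and it is $(\phi,\ell)$-separated with $\phi\geq1/7$ and $\ell\ge N/4$. To reach the error $\varepsilon LR$ for small $\varepsilon$, a $\Gamma$-classical schedule needs at least $cN/(\Gamma\varepsilon)^2$ rounds. By Theorem \ref{Tmain}, $C(\varepsilon^{-2}+N\varepsilon^{-1})$ rounds of \eqref{frame} suffice. By the next remark, no black-box method needs fewer, up to a constant.
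\end{exm}

\subsection{Comparison with methods that have memory}
\begin{rem}\label{Rmem}
Consider black-box methods in the sense of \cite{SBBLM}, in which agents may store any number of vectors and form linear combinations. Their worst-case error is at least $cLR/\sqrt T$ on every network, by giving all agents the function in \cite[Theorem 3.2.1]{Nes}. The proof of Proposition \ref{Pchain} below also applies to them.

Conversely, an agent that can store $y$ and a running average needs no keeper. It can take $D$ steps of \eqref{inner} in $D$ rounds, and Lemmas \ref{Linner} and \ref{Louter} then give the error $CLR(1/\sqrt T+D/T)$. This is the last row of Table \ref{tab}. Hence, in the worst case, restricting to \eqref{frame} costs a constant factor when $B$ is bounded, and a factor of order $\sqrt B$ for large $T$ in general.
\end{rem}

\section{Proof of Theorem \ref{Tmain}}
Replacing $D$ by $\min\{D,(N-1)B\}$, we may assume that we are in the setting of Section 3. Introduce the Moreau envelopes
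\[
\Phi_i(y)=\min_w\Big\{f_i(w)+\frac1{2\gamma}\|w-y\|^2\Big\},\qquad\Phi=\frac1N\sum_i\Phi_i .
\]
We use the standard facts that $\Phi_i$ is convex, that $\nabla\Phi_i$ is $(1/\gamma)$-Lipschitz and bounded in norm by $L$, and that
\begin{equation}\label{moreau}
f_i-\gamma L^2/2\le\Phi_i\le f_i .
\end{equation}
Recall that $s$ is an \emph{$\epsilon$-subgradient} of a function $\Psi$ at $y$ if $\Psi(u)\ge\Psi(y)+\langle s,u-y\rangle-\epsilon$ for all $u$. For the sequence \eqref{inner}, put
\[
A_m=\frac{m(m+1)}2,\qquad \bar s_{i,m}=\frac1{A_m}\sum_{j=1}^m j\,s_{i,j},\qquad\bar s_{i,0}=0 .
\]
The first lemma is a form of the duality gap estimate in \cite{Bach}.

\begin{lem}\label{Linner}
For $m\ge1$, the vector $\bar s_{i,m}$ is an $\frac{8\gamma L^2}{m+1}$-subgradient of $\Phi_i$ at $y$, and
\[
\|\bar s_{i,m}-\nabla\Phi_i(y)\|\le\frac{4L}{\sqrt{m+1}}.
\]
\end{lem}
\begin{proof}
We omit $i$ from $w$, $s$ and $\bar s$. By induction, $w_j=y-\gamma\bar s_{j-1}$. Convexity gives
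\[
f_i(w)\ge\frac1{A_m}\sum_{j=1}^m j\big(f_i(w_j)+\langle s_j,w-w_j\rangle\big).
\]
Add $\|w-u\|^2/(2\gamma)$ to both sides, minimize over $w$, and use $f_i(w_j)\ge\Phi_i(y)-\frac\gamma2\|\bar s_{j-1}\|^2$. This yields
\[
\Phi_i(u)\ge\Phi_i(y)+\langle\bar s_m,u-y\rangle-\frac{\gamma E_m}{2A_m},
\]
where
\[
E_m=A_m\|\bar s_m\|^2+\sum_{j=1}^m j\big(\|\bar s_{j-1}\|^2-2\langle s_j,\bar s_{j-1}\rangle\big).
\]
Expanding the square of $\bar s_j=\bar s_{j-1}+\frac j{A_j}(s_j-\bar s_{j-1})$, we find
\[
E_j-E_{j-1}=\frac{j^2}{A_j}\|s_j-\bar s_{j-1}\|^2\le8L^2 .
\]
So $E_m\le8mL^2$, which proves the first claim. Next take $u=y+\gamma(\bar s_m-\nabla\Phi_i(y))$, and compare the first claim with
\[
\Phi_i(u)\le\Phi_i(y)+\langle\nabla\Phi_i(y),u-y\rangle+\frac{\|u-y\|^2}{2\gamma}.
\]
We obtain $\frac\gamma2\|\bar s_m-\nabla\Phi_i(y)\|^2\le\frac{8\gamma L^2}{m+1}$, which is the second claim.
\end{proof}

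The next lemma is the central estimate. Each agent contributes at most one subgradient to \eqref{est}. Nevertheless, up to a constant, the result is as accurate as if every agent had contributed $\bar s_{i,K}$.

\begin{lem}\label{Lest}
For every $y$, the vector $\E\hat g(y)$ is a $\frac{48\gamma L^2}{K}$-subgradient of $\Phi$ at $y$, and
\[
\E\|\hat g(y)-\nabla\Phi(y)\|^2\le\frac{CL^2}{K}.
\]
\end{lem}
\begin{proof}
Let $\chi_i=\xi_i\mathbf 1_{\{i\ne v\}}K_i/(Kr_i)$. Then $\E\chi_i=1$, and the law of $J_i$ gives
\[
\E[\hat g(y)\mid v,\xi]=\frac1N\sum_i\chi_i\,\bar s_{i,K_i}.
\]
By \eqref{ri}, $\E[\chi_i/(K_i+1)]\le q_i/(Kr_i)\le6/K$. Multiply the subgradient inequality of Lemma \ref{Linner}, with $m=K_i$, by $\chi_i$. Taking expectations and averaging over $i$ proves the first claim.

For the second claim, write $n_i=\nabla\Phi_i(y)$ and $N(\hat g(y)-\nabla\Phi(y))=I_1+I_2+I_3+I_4$, where
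\begin{align*}
I_1&=N\big(\hat g(y)-\E[\hat g(y)\mid v,\xi]\big),& I_2&=\sum_i\chi_i(\bar s_{i,K_i}-n_i),\\
I_3&=\sum_i\big(\chi_i-\E[\chi_i\mid v]\big)n_i,& I_4&=\sum_i\big(\E[\chi_i\mid v]-1\big)n_i .
\end{align*}
We estimate these terms using \eqref{sums} and \eqref{ri}.

The $J_i$ are independent given $(v,\xi)$, so
\[
\E\|I_1\|^2\le\sum_i\frac{L^2}{r_i}\le18NL^2 .
\]

By Lemma \ref{Linner}, $\|I_2\|\le24LK^{-1/2}\sum_i\xi_i/q_i$. The last sum has mean $N$ and variance at most $3N$. Hence $\E\|I_2\|^2\le CN^2L^2/K$.

For $I_3$, condition on $v$ and write
\[
\sum_i\chi_in_i=\sum_{i\ne j}\frac{\xi_i}{q_i}(1-\xi_j)\,c_{ij},\qquad c_{ij}=\frac{q_i}{r_i}\,\nu_{ij}\mathbf 1_{\{v\notin\{i,j\}\}}\,n_i,\qquad\|c_{ij}\|\le6L\nu_{ij}.
\]
The variables $\zeta_i=\xi_i-q_i$ are independent and centered, with $\E\zeta_i^2\le q_i$, and
\[
I_3=\sum_i\frac{\zeta_i}{q_i}\sum_j(1-q_j)c_{ij}-\sum_j\zeta_j\sum_ic_{ij}-\sum_{i\ne j}\frac{\zeta_i\zeta_j}{q_i}\,c_{ij}.
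\]
Products $\zeta_i\zeta_j$ belonging to different unordered pairs are uncorrelated. So the second moments of the three sums are at most
\[
36L^2\sum_i\frac1{q_i},\qquad36L^2\sum_jq_j\mu_j^2,\qquad72L^2\sum_{i,j}\frac{q_j}{q_i}\,\nu_{ij}^2,
\]
respectively. Each of these is at most $108NL^2$, where we use $q_j\mu_j\le1$ for the second. Thus $\E\|I_3\|^2\le CNL^2$.

Finally, $\sum_i\E[\chi_i\mid v]\,n_i=\sum_{i\neq j}(1-q_j)c_{ij}$. Dropping the indicator from $c_{ij}$ gives a vector that does not depend on $v$, and changes the sum by at most $6L(1+\mu_v)$ in norm. Therefore
\[
\E\|I_4\|^2\le\frac{36L^2}{N}\sum_j(1+\mu_j)^2\le72NL^2 .
\]
Since $K\le N$, each of the four second moments is at most $CN^2L^2/K$.
\end{proof}

\begin{lem}\label{Louter}
Suppose that, conditionally on the first $k-1$ iterations of \eqref{scheme}, each of $\hat g_k(y^k)$ and $\hat g'_k(y^k)$ has as its mean an $\epsilon$-subgradient of $\Phi$ at $y^k$, and has mean square distance at most $\sigma^2$ from $\nabla\Phi(y^k)$. Then, for $n\geq1$,
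\[
\E\Phi(x^n)-\Phi(x^*)\le\frac{4R^2}{\gamma n^2}+n(\epsilon+2\gamma\sigma^2).
\]
\end{lem}
\begin{proof}
Let $\E_k$ be the conditional expectation in the statement. Abbreviate
\[
\nabla=\nabla\Phi(y^k),\qquad g'=\hat g_k'(y^k),\qquad\tilde g=\frac{k-1}k\,\hat g_k(y^k)+\frac1k\,g' .
\]
By convexity, $\tilde g$ also has the two properties in the hypothesis. With $z^k=(x^k+b^k)/2$ and $\theta=2/(k+1)$, the scheme \eqref{scheme} gives
\begin{equation}\label{zrec}
y^k=(1-\theta)x^{k-1}+\theta z^{k-1},\qquad z^k=z^{k-1}-\frac{kh}2\,\tilde g .
\end{equation}
Since $h=\gamma/2$, smoothness gives
\begin{align*}
\Phi(x^k)-\Phi(y^k)&\le-h\langle\nabla,g'\rangle+\frac h4\|g'\|^2
=-\frac h2\|\nabla\|^2-\frac h4\|g'\|^2+\frac h2\|g'-\nabla\|^2\\
&\le-\frac{5h}8\|\nabla\|^2+\frac{3h}4\|g'-\nabla\|^2,
\end{align*}
where we used $\|g'\|^2\ge\frac12\|\nabla\|^2-\|g'-\nabla\|^2$. Also $\E_k\|\tilde g\|^2\le\frac54\|\nabla\|^2+5\sigma^2$. Hence
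\begin{equation}\label{desc}
\E_k\Phi(x^k)\le\Phi(y^k)-\frac h2\,\E_k\|\tilde g\|^2+2\gamma\sigma^2 .
\end{equation}
The $\epsilon$-subgradient inequality at the point $(1-\theta)x^{k-1}+\theta x^*$, together with convexity, gives
\begin{equation}\label{coup}
\Phi(y^k)\le(1-\theta)\Phi(x^{k-1})+\theta\Phi(x^*)+\theta\langle\E_k\tilde g,z^{k-1}-x^*\rangle+\epsilon .
\end{equation}
By \eqref{zrec},
\begin{equation}\label{dist}
\frac2h\,\E_k\|z^k-x^*\|^2=\frac2h\|z^{k-1}-x^*\|^2-2k\langle\E_k\tilde g,z^{k-1}-x^*\rangle+\frac{k^2h}2\,\E_k\|\tilde g\|^2 .
\end{equation}
Set $W_k=k(k+1)(\Phi(x^k)-\Phi(x^*))+\frac2h\|z^k-x^*\|^2$. Multiply the sum of \eqref{desc} and \eqref{coup} by $k(k+1)$ and add \eqref{dist}. The inner products cancel, and we get
\[
\E_kW_k\le W_{k-1}+k(k+1)(\epsilon+2\gamma\sigma^2).
\]
Since $W_0\le4R^2/\gamma$, summing over $k\le n$ and dividing by $n(n+1)$ proves the lemma.
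\end{proof}

\begin{proof}[Proof of Theorem \ref{Tmain}]
If $T<34D$, the agents stay at $x^0$, and the error is at most $LR\le34LRD/T$. Otherwise take
\[
n=\Big\lfloor\frac{T}{34D}\Big\rfloor\ge\frac T{68D},\qquad\gamma=\frac{R}{Ln\sqrt{1+n/K}} .
\]
Run $n$ iterations of \eqref{scheme}, copy $x^n$ to all agents along journeys in $D$ further rounds, and then do nothing. This uses at most $33Dn+D\le T$ rounds. By \eqref{moreau} and Lemmas \ref{Lest} and \ref{Louter},
\[
\E f(x^n)-f^*\le\frac{4R^2}{\gamma n^2}+C\gamma L^2\Big(1+\frac nK\Big)\le CLR\Big(\frac1n+\frac1{\sqrt{nK}}\Big).
\]
Since $nK\ge T/(68B)$, the theorem follows.
\end{proof}

\section{Proofs of Theorems \ref{Tlow} and \ref{Tclass}}
Replacing $f_i(x)$ by $\lambda Rf_i(x/R)$ turns a problem of class $\mathcal F(L_0,1)$ into one of class $\mathcal F(\lambda L_0,R)$. The two recursions correspond when all step-sizes are multiplied by $R/\lambda$, which preserves \eqref{classical}. We may therefore work with convenient values of $L$ and $R$.

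The term $D/T$ comes from the chain construction of \cite{AS,SBBLM}. We include a short version for completeness.

\begin{prop}\label{Pchain}
On a $(\phi,\ell)$-separated graph sequence, there is a problem of class $\mathcal F(L,R)$ such that every schedule gives
\[
f(x_i(T))-f^*\ge\frac{\phi\,LR}{\sqrt2\,(\lceil T/\ell\rceil+1)},\qquad 1\le i\le N.
\]
\end{prop}
\begin{proof}
Let $q=\lceil T/\ell\rceil+1$. For $x=(x^{(1)},\dots,x^{(q)})\in\R^q$, put $\Delta_j=x^{(j)}-x^{(j-1)}$, with the convention $x^{(0)}=q^{-1/2}$. Let $f_i(x)$ be $\|(\Delta_j)_{j\text{ odd}}\|$ for $i\in A$, $\|(\Delta_j)_{j\text{ even}}\|$ for $i\in A'$, and $0$ otherwise. Start at $0$, and select the subgradient $0$ wherever $f_i=0$. Since $f$ vanishes at the unit vector with equal positive entries, this problem is of class $\mathcal F(\sqrt2,1)$.

Let $t_j$ be the first time at which some agent holds a vector with a nonzero coordinate of index at least $j$. Let $S_j$ be $A$ for odd $j$ and $A'$ for even $j$. Fix $j\geq2$. Before time $t_j$, subgradients of agents outside $S_j$ have no nonzero entry of index at least $j$. The subgradient of an agent in $S_j$ has a nonzero entry of index at least $j-1$ only if that agent's coordinate $j-1$ is nonzero. So this coordinate must be created in $S_{j-1}$ and carried to $S_j$ before time $t_j$, whence $t_j\ge t_{j-1}+\ell+1$.

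It follows that $t_q>T$. When $x^{(q)}=0$, the Cauchy--Schwarz inequality gives $f(x)\ge\phi\|(\Delta_j)_{j\le q}\|\ge\phi/q$.
\end{proof}

\subsection{A family of hard problems}
The other two lower bounds are specific to \eqref{frame}, and they use one construction. Let $A,A'$ be disjoint sets of $\phi N$ agents each, and let $0<\theta\le1$ and $\rho\geq0$. For $(u,w)\in\R\times\R^{NT+1}$, put $\psi(w)=\theta(\|w\|-\rho)_+$ and
\begin{equation}\label{hard}
f_i(u,w)=\|w_-\|+\mathbf 1_{\{i\in A\}}\big(\psi(w)+u\big)_++\mathbf 1_{\{i\in A'\}}\big(\psi(w)-u\big)_+ .
\end{equation}
All agents start at $(0,e_1)$. The functions are convex, nonnegative and $3$-Lipschitz, and they vanish at the origin. So $L=3$, $R=1$, $f^*=0$, and
\begin{equation}\label{gap}
f(u,w)\ge2\phi\theta(\|w\|-\rho).
\end{equation}
The last two terms in \eqref{hard} form a narrow valley, along which only long steps make fast progress. The first term makes long steps increase $\|w\|$.

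For $\|w_-\|$ we select the subgradient $-\kappa(w)$, defined as follows. If $w_-\ne0$, then $\kappa(w)=w_-/\|w_-\|$. If $w\ge0$, then $\kappa(w)=e_j$ for the first $j$ with $w_j=0$, and $\kappa(w)=0$ if there is no such $j$. Call an agent \emph{active} if it has a valley term and this term is positive at its current point. For an active agent, we select for this term the subgradient $(\pm1,\theta\mathbf 1_{\{\|w\|>\rho\}}w/\|w\|)$. Otherwise we select $0$.

Write the iterates as $(u_i(t),w_i(t))$. Each round brings at most $N$ new coordinates of $w$ into use. Hence $\kappa_i(t):=\kappa(w_i(t))$ is a nonnegative unit vector for all $t<T$. Let $\sigma_i(t)=\delta_i(t)$ if $i$ is active at time $t$, and $\sigma_i(t)=0$ otherwise. Define
\begin{align*}
k_i(t+1)&=\sum_jp_{ij}(t)k_j(t)+\delta_i(t)\kappa_i(t),&k_i(0)&=e_1,\\
a_i(t+1)&=\sum_jp_{ij}(t)a_j(t)+\mathbf 1_{\{i\in A\}}\sigma_i(t),&a_i(0)&=0,
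\end{align*}
and define $a_i'$ in the same way with $A'$. Put $M_i=\max\{a_i,a_i'\}$. By induction,
\begin{equation}\label{book}
u_i=a_i'-a_i,\qquad\|w_i-k_i\|\le\theta(a_i+a_i')\le2\theta M_i .
\end{equation}
In particular,
\begin{equation}\label{act}
a_i(t)\le a_i'(t)+\theta\|w_i(t)\|\quad\text{if $i\in A$ is active at time $t$},
\end{equation}
and symmetrically for $A'$.

\subsection{Proof of Theorem \ref{Tlow}}
\begin{prop}\label{Pinter}
Suppose that $G(t)$ has no arcs unless $B$ divides $t$. Then there is a problem of class $\mathcal F(L,R)$ such that every schedule gives
\[
f(x_i(t))-f^*\ge\frac{LR}{90\sqrt{N\lceil T/B\rceil}},\qquad 1\le i\le N,\quad 0\le t\le T.
\]
\end{prop}
\begin{proof}
Let $m=\lceil T/B\rceil$. Use \eqref{hard} with $\phi=\lfloor N/2\rfloor/N\ge1/3$, $\rho=0$ and $\theta=1/(10\sqrt{Nm})$. We prove by induction on $t$ that
\begin{equation}\label{half}
\|w_i(t)-k_i(t)\|\le\tfrac12\|k_i(t)\|,\qquad 1\le i\le N.
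\end{equation}
Since $k_i(t)\ge e_1$, this gives $\|w_i(t)\|\ge1/2$, and the proposition follows from \eqref{gap}.

Assume \eqref{half} at all times before $t$. Cut the rounds $0,\dots,t-1$ at the multiples of $B$ into at most $m$ intervals $S=[s,s')$. In every round of $S$ except the first, the matrix is the identity. With $\Delta_{i,S}=\max_{r\in S}\delta_i(r)$, we claim that
\begin{equation}\label{block}
M_i(s')\le\sum_jp_{ij}(s)M_j(s)+2\Delta_{i,S}+2\theta\|k_i(s')\| .
\end{equation}
Indeed, $M_i(s+1)\le\sum_jp_{ij}(s)M_j(s)+\Delta_{i,S}$. Suppose that $i\in A$. In the later rounds $r$ of $S$, the number $a_i'$ is constant and $k_i$ increases coordinatewise. The number $a_i$ changes only when $i$ is active. In that case, \eqref{act} and the induction hypothesis give
\[
a_i(r+1)\le M_i(s+1)+2\theta\|k_i(s')\|+\Delta_{i,S}.
\]
The case $i\in A'$ is symmetric, and for the other agents $M_i$ is constant after the first round. This proves \eqref{block}.

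Fix an agent $p$ and put $k=k_p(t)$. Let $c_{i,S}$ be the $(p,i)$ entry of $P(t-1)\cdots P(s')$, the empty product being the identity. Then
\[
k\ge c_{i,S}\,k_i(s')\geq0,\qquad k=e_1+\sum_{i,S}c_{i,S}\sum_{r\in S}\delta_i(r)\kappa_i(r).
\]
The $\kappa_i(r)$ are nonnegative unit vectors, so $\|k\|^2\ge\sum_{i,S}c_{i,S}^2\Delta_{i,S}^2$. There are at most $Nm$ pairs $(i,S)$. Iterating \eqref{block} and using the Cauchy--Schwarz inequality, we get
\[
M_p(t)\le2\sum_{i,S}c_{i,S}\big(\Delta_{i,S}+\theta\|k_i(s')\|\big)\le2\big(\sqrt{Nm}+\theta Nm\big)\|k\| .
\]
Thus $2\theta M_p(t)\le0.44\|k\|$, and \eqref{book} gives \eqref{half} at time $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tlow}]
Suppose first that $\sqrt{B/T}\ge D/T$. Take $N=3$, and let $G(t)$ be complete when $B$ divides $t$ and empty otherwise. This is a $(B,D)$-network, and Proposition \ref{Pinter} gives the bound. In the remaining case $D\ge2$, and we apply Proposition \ref{Pchain} to the path of Remark \ref{Rpath}.
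\end{proof}

\subsection{Proof of Theorem \ref{Tclass}}
Use \eqref{hard} with the separated sets $A,A'$ and with
\[
m=\lceil T/\ell\rceil,\qquad\theta=\frac1{32\,\Gamma\sqrt m}.
\]
For a $\Gamma$-classical schedule, let $n(t)=1+\#\{r<t:\delta(r)>0\}$, and put
\[
k(t)=e_1+\sum_{r<t}\delta(r)\,e_{n(r)+1},\qquad Q(t)=\|k(t)\|=\Big(1+\sum_{r<t}\delta(r)^2\Big)^{1/2}.
\]

\begin{lem}\label{Lclass}
If $\delta(t)\le16\rho$ for all $t<T$, then for all $i$ and $t\le T$,
\[
w_i(t)\ge0,\qquad k_i(t)\ge k(t),\qquad\|w_i(t)-k_i(t)\|\le Q(t)/8 .
\]
\end{lem}
\begin{proof}
We first show by induction that the first $n(t)$ coordinates of every $w_i(t)$ are positive and the others vanish. If $\delta(t)=0$, then all step-sizes vanish by \eqref{classical}, and averaging preserves the property. If $\delta(t)>0$, then $p_{ii}(t)>0$ and $\kappa_i(t)=e_{n(t)+1}$ for every $i$. The valley term changes $w_i$ only if $\|w_i(t)\|>\rho$. It then subtracts the vector
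\[
\frac{\sigma_i(t)\theta}{\|w_i(t)\|}\,w_i(t)\le16\,\Gamma\theta\,p_{ii}(t)w_i(t)\le\tfrac12\,p_{ii}(t)w_i(t),
\]
so the property holds at time $t+1$. Since $\delta(t)\le\delta_i(t)\le\Gamma\delta(t)$, we also obtain
\[
0\le w_i(t)\le k_i(t),\qquad k(t)\le k_i(t)\le\Gamma k(t).
\]

Let $M(t)=\max_{r\le t}\max_iM_i(r)$, and set $M(t)=0$ for $t<0$. Let $i\in A$. Steps taken in $A'$ in round $t-\ell$ or later cannot reach $i$ by time $t$, so $a_i'(t)\le M(t-\ell)$. If $i$ is active at time $t$, then \eqref{act} and \eqref{classical} give
\[
a_i(t+1)\le(1-p_{ii}(t))M(t)+p_{ii}(t)\big(M(t-\ell)+\Gamma\theta Q(t)+\Gamma\delta(t)\big).
\]
The same bound holds for $a_i'(t+1)$ when $i\in A'$ is active. All the other values are averages of values at time $t$. Hence
\[
M(t+1)\le\max\big\{M(t),\ M(t-\ell)+\Gamma\theta Q(t)+\Gamma\delta(t)\big\}.
\]
Iterating, $M(t)$ is bounded by the sum of $\Gamma\theta Q(r)+\Gamma\delta(r)$ over a set of rounds $r<t$ that are more than $\ell$ apart. There are at most $m$ such rounds, so $M(t)\le\Gamma(\theta m+\sqrt m)Q(t)$. Thus $2\theta M(t)\le Q(t)/8$, and \eqref{book} completes the proof.
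\end{proof}

\begin{proof}[Proof of Theorem \ref{Tclass}]
With $L=3$ and $R=1$, we have $\varepsilon_T=\phi\theta/4$.

(1) Let $Z=\max\{1,\delta(0),\dots,\delta(T-1)\}$. There is an integer $j\ge0$ for which the event $2^{j-1}<Z\le2^j$ has probability at least $2^{-j-1}$. Choose $\rho=2^{j-4}$. On this event Lemma \ref{Lclass} applies, and $Q(T)\ge Z$. So for every $i$,
\[
\|w_i(T)\|-\rho\ge\tfrac78\,Q(T)-\rho\ge\tfrac38\,2^j .
\]
Since $f\ge0$ everywhere, \eqref{gap} gives $\E\min_if(x_i(T))\ge\frac38\phi\theta\geq\varepsilon_T$.

(2) Here $\delta(t)\le1$, so Lemma \ref{Lclass} applies with $\rho=1/16$. For each $j\geq0$ such that $Q(t)\in[2^j,2^{j+1})$ for some $t\le T$, let $t_j$ be the last such time. Put
\[
\omega_j=\frac{k(t_j)}{Q(t_j)},\qquad\omega=\sum_j2^{-j}\omega_j ,
\]
so that $\|\omega\|\le2$. If $Q(t)\in[2^j,2^{j+1})$, then $\langle k(t_j),k(t)\rangle=Q(t)^2$. All the vectors involved are nonnegative, so Lemma \ref{Lclass} gives
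\[
\langle\omega,w_i(t)\rangle\ge2^{-j}\langle\omega_j,w_i(t)\rangle\ge2^{-j}\Big(\frac{Q(t)^2}{Q(t_j)}-\frac{Q(t)}8\Big)\ge\frac38 .
\]
This inequality passes to any convex combination $(\hat u,\hat w)$ of the iterates. Hence $\|\hat w\|\ge3/16$, and \eqref{gap} gives $f(\hat u,\hat w)\ge\phi\theta/4=\varepsilon_T$.
\end{proof}

\end{document}
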